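# Generic Identification of Mediation Effects without Exclusion Restrictions: An Exact Threshold for Categorical Mediators with Conditionally Independent Nonignorable Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a mediator affects its own missingness, nonparametric identification has relied on excluding some study variable from a response model. We study categorical mediators whose response probabilities may each depend arbitrarily on all the mediators and on a fully observed outcome, treatment and covariates. We assume positivity and conditional independence of the response indicators. With $d$ mediators of $k$ categories each, the joint distribution is generically identified if and only if $(1+1/k)^d>d+1$. Under sequential ignorability, with a finitely supported outcome and covariates, the same threshold governs the natural direct and indirect effects. Four binary mediators therefore suffice and three do not, even when the mediators are parallel. With one mediator more than the threshold requires, identification holds for every positive distribution of the study variables and almost every response mechanism. For larger $d$, generic identification survives a discrete hidden cause of nonresponse and log-linear interactions among the indicators, within explicit bounds. The exceptional set has measure zero, but it includes mechanisms in which some mediator affects no other mediator's response.

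## 1. Introduction

Studies in medicine and the social sciences often ask how a treatment works. Mediation analysis answers by separating the effect that passes through intermediate variables from the effect that does not. Pearl (2001) and Imai, Keele and Yamamoto (2010) gave conditions that identify the natural direct and indirect effects. VanderWeele and Vansteelandt (2014) treated several mediators jointly, and Taguri, Featherstone and Cheng (2018) decomposed the indirect effect of causally unordered mediators.

These results need the joint distribution of the mediators and the outcome. That distribution is hard to recover when mediators are missing not at random (MNAR) in the sense of Rubin (1976). The main obstacle is self-censoring, in which a variable affects its own missingness. Nabi, Bhattacharya and Shpitser (2020) showed that a graphical model with self-censoring cannot have its full law identified at every parameter value.

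The literature has responded in three main ways. One rules out self-censoring (Sadinle and Reiter, 2017; Tikka and Karvanen, 2024). Another imposes a parametric form (Ding and Geng, 2014; Miao, Ding and Geng, 2016). The third keeps self-censoring and imposes an *exclusion restriction*, meaning that some other study variable is absent from a response model (Ma, Geng and Hu, 2003; Miao and Tchetgen Tchetgen, 2016). The multivariate model of Li et al. (2023), for example, excludes every other incomplete variable from the response model of each variable.

In mediation analysis, Zuo et al. (2025) obtained identification for one mediator by excluding the outcome from its response model. Their Theorem 4 also uses the response indicator of the outcome as a proxy for the mediator. Wang, Liu and Luo (2026) use an indicator in the same way for sequential outcomes, again under exclusion restrictions. Jin, Luo, Wang and Geng (2026) studied two parallel mediators under four mechanisms. The most general lets each indicator depend on its own mediator, the outcome, the treatment and the covariates. It still excludes the other mediator, and their identification theorem for it assumes binary variables and a logistic response model.

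The application of Jin et al. shows why the remaining exclusion matters. Their mediators are hypertension and inflammation, measured in different modules of a health survey. A participant who feels unwell because of inflammation may skip the blood pressure examination as well as the blood test. If such effects are allowed in every direction, no study variable remains to serve as a shadow variable.

We show that identification is still possible. Suppose that each response probability is an arbitrary function of all the study variables, and that the indicators are conditionally independent. For $d$ mediators with $k$ categories each and positive probabilities, the joint distribution is generically identified exactly when

$$(1+1/k)^d>d+1. \tag{1.1}$$

Inequality (1.1) compares the number of observable cells with the number of parameters. The substance of the theorem is that this count is sufficient, for every $d$ and $k$, and that it gives a globally unique solution. The indicators serve as proxies for one another's mediators. Some dependence of each indicator's mediator on the other indicators is therefore needed, just as a shadow variable must be relevant.

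Generic identifiability is meant in the sense of Allman, Matias and Rhodes (2009). Their latent class results do not cover this problem: regarding the mediator vector as a latent class for the indicators gives $k^d$ classes and only $2^d$ cells. Our proof uses the contact loci of Chiantini and Ciliberto (2002) and Chiantini and Ottaviani (2012). The new step is a lower bound on the span of these loci, strong enough to reach the parameter count.

Sections 2 and 3 give the causal assumptions and the missing data framework. Section 4 states the results, including an extension to dependent indicators. Section 5 discusses their limits. All proofs follow in the Supplementary Materials.

## 2. Notation and assumptions

Let $T$ be a binary treatment, $X$ a vector of baseline covariates and $Y$ a real outcome. The vector $Z=(Y,T,X)$ is always observed. The mediators are $M=(M_1,\ldots,M_d)$, where $M_i$ takes $k_i\ge2$ values, and $\mathscr M$ is the set of values of $M$. Put $R_i=1$ if $M_i$ is observed and $R_i=0$ otherwise. Write $[d]=\{1,\ldots,d\}$. Unless stated otherwise, $Y$ and $X$ may be continuous.

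Let $M(t)$ and $Y(t,m)$ denote the potential mediators and outcomes. We assume consistency, composition and integrability of the potential outcomes. The natural direct and indirect effects are

$$\mathrm{NDE}=E\{Y(1,M(0))-Y(0,M(0))\},\qquad \mathrm{NIE}=E\{Y(1,M(1))-Y(1,M(0))\}.$$

**Assumption 1 (Sequential ignorability).** For all $t,t',m$,
$$\{Y(t,m),M(t')\}\perp\!\!\!\perp T\mid X,\qquad Y(t,m)\perp\!\!\!\perp M(t')\mid (T=t',X).$$

**Assumption 2 (Positivity).** Almost surely, $0<P(T=1\mid X)<1$, and every value of $(M,R)$ has positive probability given $Z$.

The next assumption is the $d$-mediator version of the setting of Jin et al. (2026). We use it only where it is named.

**Assumption 3 (Parallel mediators).** No mediator affects another. For all $t,t_1,\ldots,t_d$ and $m$, the variables $Y(t,m),M_1(t_1),\ldots,M_d(t_d)$ are mutually independent given $X$.

## 3. Missing data mechanisms

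Let $\mu(t,m,x)=E(Y\mid T=t,M=m,X=x)$. Under Assumptions 1 and 2, the mediation formula of Pearl (2001) and Imai, Keele and Yamamoto (2010) reads

$$E\{Y(t,M(t'))\}=E\Big\{\sum_m\mu(t,m,X)\,P(M=m\mid T=t',X)\Big\}. \tag{3.1}$$

Under Assumption 3, replacing the last factor by $\prod_iP(M_i=m_i\mid T=t_i,X)$ gives $E\{Y(t,M_1(t_1),\ldots,M_d(t_d))\}$. Contrasts of these means are the mediator-specific indirect effects and mediated interactions. All the effects are thus determined by the law of $(Z,M)$.

Mechanisms 1–4 of Jin et al. make the indicators conditionally independent given $(M,Z)$. They let $R_i$ depend on $(M_i,X)$, $(M_i,T,X)$, $(M_i,Y,X)$ and $(M_i,Y,T,X)$, respectively. We continue their numbering.

A *cell* is a vector obtained from some $m\in\mathscr M$ by replacing the entries in a set $S\subseteq[d]$ with the symbol $*$, which stands for a missing value. The *observed table* $\tau_z$ lists the probabilities of the $\prod_i(k_i+1)$ cells given $Z=z$. The observed-data distribution consists of the law of $Z$ and these tables. We call the law of $(M,R)$ given $Z=z$ a *stratum law*.

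A quantity is *identified* at a given law if it takes the same value at every law that satisfies the stated mechanism and assumptions and has the same observed-data distribution. Identification is *generic* if it holds outside a Lebesgue null set of parameters. The competing laws need not be generic, and they need not be close to the true law.

## 4. Identifiability under MNAR mechanisms

### 4.1 Identifiability under MNAR mechanism 5

**Mechanism 5.** $R_1,\ldots,R_d$ are mutually independent given $(M,Y,T,X)$.

In the corresponding graph, every study variable points to every indicator. The nonresponse odds

$$o_i(m,z)=\frac{P(R_i=0\mid M=m,Z=z)}{P(R_i=1\mid M=m,Z=z)}$$

are unrestricted positive functions. A stratum law is parametrized by $P(M=\cdot\mid Z=z)$ and the odds $o_i(\cdot,z)$, and "almost every stratum law" refers to these parameters.

**Theorem 1.** *Suppose that Mechanism 5 and Assumption 2 hold, and let $k\ge2$.*

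*(a)* ***Sufficiency.*** *Suppose that every $k_i\le k$ and that (1.1) holds. There is a polynomial $\Delta$ in the entries of the observed table, depending only on $k_1,\ldots,k_d$, that is nonzero at the table of almost every stratum law and has the following property. The law of $(Z,M,R)$ is identified whenever*

$$\Delta(\tau_Z)\ne0\quad\text{almost surely}. \tag{4.1}$$

*In that case Assumption 1 identifies the NDE and NIE.*

*(b)* ***Necessity.*** *Suppose that every $k_i=k$ and that (1.1) fails. For almost every stratum law, a continuum of distributions $P(M=\cdot\mid Z=z)$ is compatible with the observed table.*

By convexity, (1.1) holds exactly when $d$ is at least a threshold $d_k$. As $k\to\infty$, $d_k\sim k\log k$.

| Categories $k$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Threshold $d_k$ | 4 | 8 | 12 | 16 | 20 | 39 |

Four binary mediators give 80 free cell probabilities and 79 parameters in each stratum. The one spare equation is enough for global uniqueness.

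**Remark 1.** Condition (4.1) concerns only the observed-data distribution, and it plays the role of a relevance condition. Some such condition is unavoidable. Suppose that $o_j(m,z)$ is free of $m_1$ for every $j\ne1$, and let $q_m=P(M=m,R=\mathbf 1\mid Z=z)$. Add to $q_mo_1(m,z)$ any small $h(m)$ with $\sum_{m_1}h(m)=0$, keeping $q$ and the other odds fixed. This changes the law of $M$ and leaves $\tau_z$ unchanged. In particular, a law that obeys Mechanism 4 is not identified when only Mechanism 5 is assumed. Theorem 1 and the results based on exclusion restrictions thus cover complementary situations.

An effect can be identified even when the joint law is not. The next theorem shows that, generically, this does not happen here.

**Theorem 2.** *Suppose that Mechanism 5 and Assumptions 1 and 2 hold, and that every $k_i=k$. Let $X$ and $Y$ have fixed finite supports, with at least two values of $Y$.*

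*(a)* ***General mediators.*** *If $d\ge d_k$, the NDE and NIE are identified at almost every law. If $d<d_k$, then at almost every law neither is identified.*

*(b)* ***Parallel mediators.*** *Impose Assumption 3 on the true and the competing laws, and let "almost every" refer to this smaller model. If $d\ge d_k$, the NDE, the NIE, the mediator-specific effects and their interactions are identified at almost every law. If $k=2$ and $d\le3$, then at almost every law neither the NDE nor the NIE is identified.*

**Remark 2.** The proof of Theorem 1 shows that the parametrization has an injective differential under (4.1). When $Z$ has finite support, the usual multinomial theory (Birch, 1964) therefore applies on any compact parameter set with the true value in its interior. Maximum likelihood estimators of the effects are then root-$n$ consistent and asymptotically normal. Mechanism 5 can also be tested, with $\prod_i(k_i+1)-(d+1)\prod_ik_i$ degrees of freedom per stratum.

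### 4.2 Identifiability for every distribution of the study variables

Hypotheses of scientific interest, such as the absence of mediation, are themselves null sets. A generic theorem could miss them. With one further mediator, genericity is needed only in the response mechanism.

**Theorem 3.** *Suppose that Mechanism 5 and Assumption 2 hold. Let $B$ be a proper subset of $[d]$ that satisfies the following conditions for some $k\ge2$.*

1. ***Counting condition:*** *$k_i\le k$ for all $i\in B$, and $|B|\ge d_k$.*
2. ***Category condition:*** *$k_j\le\prod_{i\in B}(1+1/k_i)$ for all $j\notin B$.*

*Fix $j_0\notin B$, any law of $(Z,M)$ allowed by Assumption 2, and any positive odds $o_i(m,z)$. For $i\in B\cup\{j_0\}$, replace $o_i(m,z)$ by $e^{\eta_{i,m}}o_i(m,z)$. Then, for Lebesgue almost every vector $\eta$, the resulting law of $(Z,M,R)$ is identified. Under Assumption 1, so are the NDE and NIE.*

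If every $k_i\le k$, both conditions can be met as soon as $d\ge d_k+1$. Five binary mediators thus suffice, whatever their effects on the outcome and whether $Y$ and $X$ are discrete or continuous. The response probabilities of any further binary mediators need not be generic.

**Remark 3.** The statements about the joint law in Theorems 1 and 3 do not use the causal meaning of $M$. Any incomplete categorical variable may be counted in $d$, including a confounder, the outcome or an auxiliary survey item. A study with two binary mediators reaches the threshold by adding two incomplete binary items, provided that Mechanism 5, positivity and (4.1) hold for the four together.

### 4.3 Identifiability under MNAR mechanism 6

Conditional independence can fail because participants differ in an unmeasured willingness to respond, or because missing one examination leads to missing another. The next mechanism allows both. Fix integers $r\ge1$ and $1\le s\le d$.

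**Mechanism 6.** There is an unobserved $U\in\{1,\ldots,r\}$, with an arbitrary positive distribution given $(M,Z)$, such that

$$P\big(\{i:R_i=0\}=S\mid M=m,U=u,Z=z\big)\ \propto\prod_{A\subseteq S,\ 1\le|A|\le s}o_A(m,u,z).$$

The $o_A$ are arbitrary positive functions.

Given $(M,U,Z)$, the indicators follow a log-linear model with interactions up to order $s$. Every coefficient may depend on every study variable. Mechanism 5 is the case $r=s=1$. A stratum law now includes $U$, and is parametrized by the law of $(M,U)$ and the coefficients $o_A$. Put

$$D=\sum_{j=0}^s\binom dj.$$

**Theorem 4.** *Suppose that Mechanism 6 and Assumption 2 hold, and let $k\ge2$.*

*(a)* ***Sufficiency.*** *Suppose that every $k_i\le k$ and that one of the following holds:*

$$s=1,\quad r\le2,\quad r<\frac{(1+1/k)^d}{D}; \tag{4.2}$$

$$r\le\frac{(1+1/k)^d}{D}-\frac{2D}{k}. \tag{4.3}$$

*Then the conclusions of Theorem 1(a) hold, with a polynomial $\Delta$ that also depends on $r$ and $s$. Under (4.1), the law of $(M,U,R)$ given $Z$ is identified up to relabelling $U$ separately for each $(m,z)$.*

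*(b)* ***Necessity.*** *If every $k_i=k$ and $r>(1+1/k)^d/D$, then almost every stratum law shares its observed table with a continuum of laws of $(M,U,R)$.*

For $s=1$ and a binary hidden cause, the exact threshold for identifying the stratum law is seven binary mediators. For fixed $k$ and $s$, the largest identifiable number of hidden classes is asymptotic to $(1+1/k)^d/D$, which grows exponentially in $d$. With twenty binary mediators and $s=1$, for instance, 137 classes are generically identified and 159 are not.

## 5. Discussion

For categorical mediators, neither an exclusion restriction nor a parametric dependence on the study variables is necessary for generic identification. The number of observable cells grows like $(k+1)^d$, while a mechanism with limited dependence among its indicators has a polynomial multiple of $k^d$ parameters. Under conditional independence, identification begins exactly where the first number passes the second.

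The results have limits. The polynomial $\Delta$ is shown to exist but is not given in closed form. Identification is weak near the laws described in Remark 1, so accurate estimation may require large samples, and we have not studied finite-sample performance. The theorems also do not decide whether a given low-dimensional family, such as main-effects logistic response in all the mediators, avoids the exceptional set.

Two counting problems remain open. One is the exact criterion when the numbers of categories differ. The other is the gap between the two parts of Theorem 4 when $r>2$ or $s>1$.

## Supplementary Materials

### S1. Parametrization

We work in one stratum and treat Mechanisms 5 and 6 together. A property holds at a *general* point if it holds on a nonempty Zariski open set. The real points outside such a set have Lebesgue measure zero.

Let $N=\prod_ik_i$ and $\Lambda=\prod_i(1+1/k_i)$. Tables lie in $V=\bigotimes_i\mathbb C^{k_i+1}$, which has dimension $N\Lambda$. The $i$th factor has one basis vector $e_c$ for each category $c$ and a further basis vector $e_*$. Let $e_{m,S}$ be the basis vector of the cell obtained by starring the entries of $m$ in $S$.

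For $o=(o_A)_{1\le|A|\le s}\in(\mathbb C^*)^{D-1}$, define

$$\phi_m(o)=\sum_{S\subseteq[d]}\Big(\prod_{A\subseteq S,\ 1\le|A|\le s}o_A\Big)e_{m,S}.$$

The coordinate at $S=\emptyset$ equals one, and the coordinates with $|S|\le s$ determine $o$ recursively. Hence $\phi_m$ is injective, and the span $\mathcal T_m(o)$ of $\phi_m(o)$ and its first derivatives has dimension $D$. When $s=1$, $\phi_m(o)=\bigotimes_i(e_{m_i}+o_ie_*)$.

There are $n=rN$ components $\alpha=(m,u)$. We call $m$ the *type* of $\alpha$ and write $\phi_\alpha=\phi_m$ and $\mathcal T_\alpha=\mathcal T_m$. With $q_\alpha=P(M=m,U=u,R=\mathbf 1\mid Z=z)$, the observed table is

$$\Phi(q,o)=\sum_\alpha q_\alpha\phi_\alpha(o_\alpha).$$

Stratum laws correspond one to one with the positive $(q,o)$ whose table has total mass one. We extend $\Phi$ to $\Omega=(\mathbb C^*)^{nD}$. The Zariski closure $J$ of its image is an irreducible cone. The image of $d\Phi$ at $(q,o)$ is

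$$W(o)=\sum_\alpha\mathcal T_\alpha(o_\alpha),$$

and $\dim W(o)=\dim J$ for general $o$. Define

$$K_\alpha(o)=\{v\in\mathbb C^{D-1}:\ \partial_v\partial_{v'}\phi_\alpha(o_\alpha)\in W(o)\text{ for all }v'\}.$$

Call $o$ *regular* if $\dim W(o)=nD$ and $K_\alpha(o)=0$ for all $\alpha$. Regularity is a Zariski open condition.

Deleting components preserves regularity, because the sum of the $\mathcal T_\alpha$ stays direct and each remaining $K_\alpha$ can only shrink. To find a regular point when all $k_i\le k$, it is therefore enough to find one when all $k_i=k$.

### S2. A criterion for global uniqueness

We use the classical linearity of the general fibre of the Gauss map (Zak, 1993, Chapter I, Theorem 2.3).

**Linearity theorem.** *Let $J$ be an irreducible complex algebraic cone and $\tau$ a general point of $J$. The closure $L(\tau)$ of the set of smooth points of $J$ that have the same tangent space as $\tau$ is a linear subspace.*

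The next two lemmas adapt the contact locus method of Chiantini and Ciliberto (2002) and Chiantini and Ottaviani (2012) to components of different types.

**Lemma 1.** *Let $(q,o)$ be general and put $L=L(\Phi(q,o))$. For each $\alpha$ there is a germ $\Gamma_\alpha$ of a complex manifold at $o_\alpha$, with tangent space $K_\alpha(o)$, such that $\phi_\alpha(\Gamma_\alpha)\subseteq L$. Moreover,*

$$\dim L=\dim W(o)-\sum_\alpha\{D-1-\dim K_\alpha(o)\}. \tag{S.1}$$

*Proof.* Where $\dim W(o)$ is maximal, $w:o\mapsto W(o)$ is a morphism to a Grassmannian. Its derivative in the direction $(v_\alpha)$ is the linear map $W\to V/W$ that sends $\phi_\alpha$ to zero and $\partial_{v'}\phi_\alpha$ to $\partial_{v_\alpha}\partial_{v'}\phi_\alpha$. Hence $\ker dw=\bigoplus_\alpha K_\alpha$.

On a dense open set, $w$ is the composition of $\Phi$ with the Gauss map of $J$. The image of the Gauss map therefore has dimension $\operatorname{rank}dw$. Its general fibre has dimension $\dim J-\operatorname{rank}dw$, which is (S.1).

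Now vary $o_\alpha$ alone. Since $\dim K_\alpha$ is constant near a general point, this restriction of $w$ has constant rank. Its fibre through $o_\alpha$ is a manifold germ $\Gamma_\alpha$ with tangent space $K_\alpha$.

Let $o'$ be obtained from $o$ by moving $o_\alpha$ slightly within $\Gamma_\alpha$, and let $q'$ be close to $q$. Then $\Phi(q',o')$ is a smooth point of $J$ with tangent space $W(o)$, so it lies in $L$. Since $L$ is linear and $q'$ ranges over an open set, $\phi_\alpha(o'_\alpha)\in L$. ∎

**Lemma 2.** *Suppose that a regular point exists. There is a real homogeneous polynomial $\Delta$ on $V$, with $\Delta\circ\Phi\not\equiv0$, that has the following property. If $\tau=\Phi(q,o)$ and $\Delta(\tau)\ne0$, then $d\Phi$ is injective at $(q,o)$, and $(q,o)$ is the only preimage of $\tau$ in $\Omega$ up to permuting components of the same type.*

*Proof.* General points are regular, so $\dim J=\dim\Omega$. A proper closed subset of $\Omega$ therefore has a nondense image in $J$. It follows that all preimages of a general $\tau\in J$ are regular and satisfy Lemma 1. For each of them, (S.1) gives $\dim L(\tau)=n$, so the vectors $\phi_\alpha(o_\alpha)$ form a basis of $L=L(\tau)$.

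Let $(q,o)$ and $(q',o')$ be two preimages. At both, $\Phi$ is a local biholomorphism onto $J$. We can thus continue $(q',o')$ as a holomorphic function of $(q,o)$ while keeping their images equal. Fix a component $\beta$ and write

$$\phi_\beta(o'_\beta)=\sum_\alpha c_\alpha\phi_\alpha(o_\alpha),$$

with holomorphic coefficients $c_\alpha$. Differentiating with respect to $o_\alpha$ gives

$$c_\alpha\,\partial_v\phi_\alpha(o_\alpha)\in\mathcal T_\beta(o'_\beta)+L\quad\text{for all }v.$$

The space on the right has dimension at most $n+D-1$. If two coefficients were nonzero, it would have dimension at least $n+2(D-1)$, because the sum of the $\mathcal T_\alpha(o_\alpha)$ is direct. So exactly one $c_\alpha$ is nonzero.

Comparing the cells without stars shows that $\alpha$ and $\beta$ have the same type and that $c_\alpha=1$. Hence $o'_\beta=o_\alpha$. Both families are bases of $L$, so this correspondence is a permutation, and the weights agree under it.

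The tables for which the conclusion fails therefore form a cone that is not dense in $J$. This cone is stable under complex conjugation. Some real homogeneous polynomial vanishes on it but not on all of $J$. ∎

The positive orthant is Zariski dense in $\Omega$. By homogeneity, $\Delta\circ\Phi$ does not vanish identically on the stratum laws. It is real analytic on that connected parameter space, so it is nonzero almost everywhere.

Two laws with the same observed-data distribution have the same law of $Z$ and, almost surely, the same table $\tau_Z$. Theorems 1(a) and 4(a) thus follow from Lemma 2 and (3.1) once a regular point is shown to exist.

### S3. Two counting lemmas

**Lemma 3.** *Let $s=1$ and let $\ell\le\Lambda$ be a positive integer. If $\ell$ general points $o$ are chosen for each type $m$, the resulting $\ell N$ vectors $\phi_m(o)$ are linearly independent.*

*Proof.* With $\pi_i=1/(1+o_i)$, the vector $\phi_m(o)$ is proportional to

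$$\bar\phi_m(\pi)=\bigotimes_i\{\pi_ie_{m_i}+(1-\pi_i)e_*\}. \tag{S.2}$$

Independence is a Zariski open condition on the $\pi$'s, so one example suffices. Taking $\pi\in\{0,1\}^d$ gives any $e_{m,S}$. It is therefore enough to assign $\ell$ compatible cells to each type, with no cell used twice.

Give the pair $(m,S)$ the weight $\prod_{i\in S}k_i^{-1}$. The weights sum to $\Lambda$ for each type and to one for each cell. Any set of $a$ types is thus compatible with at least $\Lambda a\ge\ell a$ cells. Hall's marriage theorem gives the assignment. ∎

The next lemma is a deletion–restriction count, of the kind used for products of linear forms by Postnikov, Shapiro and Shapiro (1999).

**Lemma 4.** *Let $\xi_1,\ldots,\xi_a$ be holomorphic functions on a manifold germ $\Gamma$ of dimension $g$. Suppose that any $\min(a,g)$ of their differentials are independent at the base point. Then the products $\prod_{i\in S}\xi_i$, $S\subseteq[a]$, span a space of dimension at least $\sum_{j=0}^g\binom aj$.*

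*Proof.* Subtracting constants from the $\xi_i$ does not change the span, so assume that they vanish at the base point. The claim is clear if $a=0$ or $g=0$.

Otherwise, restrict the span to the germ $\{\xi_a=0\}$, which is a manifold of dimension $g-1$. By induction on $a$, the image has dimension at least $\sum_{j\le g-1}\binom{a-1}j$. The kernel contains $\xi_a$ times the span of the products of $\xi_1,\ldots,\xi_{a-1}$. Multiplication by $\xi_a$ is injective, so the kernel has dimension at least $\sum_{j\le g}\binom{a-1}j$. Add the two bounds and use Pascal's rule. ∎

### S4. Proof of Theorem 1(a), and of Theorem 4(a) under (4.2)

Let all $k_i=k$, $s=1$, $r\in\{1,2\}$ and $\Lambda>r(d+1)$. We show that a general $o$ is regular.

*Step 1: symmetry.* For $S\subseteq[d]$, let $\rho_\alpha(S)$ be the dimension of the projection of $K_\alpha(o)\subseteq\mathbb C^d$ onto the coordinates in $S$. These numbers are constant on a dense open set of $o$.

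The construction is invariant under permutations of the classes, of the categories of each mediator, and of the mediators. The first two kinds act transitively on the components and fix $S$. Hence the general value of $\rho_\alpha(S)$ does not depend on $\alpha$. By the third kind, it depends on $S$ only through $|S|$.

All the $K_\alpha$ thus have a common dimension $g$. Some $g$ coordinates are independent on $K_\alpha$, and therefore any $g$ coordinates are.

*Step 2: an upper bound for $\dim L$.* Since $\dim W\le rN(d+1)$, (S.1) gives

$$\dim L\le rN(g+1). \tag{S.3}$$

*Step 3: a lower bound for $\dim L$.* Label the categories $1,\ldots,k$ and order the types lexicographically. For each type $m$, let $L_m\subseteq L$ be the span of $\phi_m(\Gamma_{(m,1)})$. Put $I(m)=\{i:m_i=1\}$, and let $\Pi_m$ be the coordinate projection onto the cells $e_{m,S}$ with $S\subseteq I(m)$.

A type compatible with one of these cells is at least $m$ in every coordinate. So $\Pi_m$ annihilates $L_{m'}$ whenever $m'$ precedes $m$. Adding the spaces $L_m$ in order gives

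$$\dim L\ge\sum_m\dim\Pi_mL_m.$$

The dimension of $\Pi_mL_m$ equals that of the span of the functions $\prod_{i\in S}o_i$, $S\subseteq I(m)$, on $\Gamma_{(m,1)}$. By Step 1 and Lemma 4, this is at least the number of subsets of $I(m)$ of size at most $g$. A given set of size $j$ lies in $I(m)$ for exactly $k^{d-j}$ types. Hence

$$\dim L\ge N\sum_{j=0}^g\binom djk^{-j}. \tag{S.4}$$

*Step 4: comparison.* Put $a_j=\binom djk^{-j}$ and $f(h)=\sum_{j=0}^h(a_j-r)$. By (S.3) and (S.4), $f(g)\le0$. We show that $f(h)>0$ for $1\le h\le d$.

The hypothesis $\Lambda>r(d+1)$ implies $d>(2r-1)k$:

- If $r=1$ and $d\le k$, then $\Lambda<e$ forces $d=1$. But then $\Lambda\le3/2<2$, a contradiction.
- If $r=2$ and $d\le3k$, then $\Lambda<e^3<21$ forces $d\le9$, and $d\le6$ when $k=2$. The function $(1+1/k)^d-2(d+1)$ is convex in $d$ and negative at $d=0$. It is negative at $d=6$ when $k=2$, and at $d=9$ when $k\ge3$. This is again a contradiction.

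Consequently $f(1)=1+d/k-2r>0$ and $a_1>r$. Also $f(d)=\Lambda-r(d+1)>0$.

The ratios $a_{j+1}/a_j$ decrease, so $(a_j)$ is unimodal. The indices $j\ge1$ with $a_j>r$ therefore form an initial interval. On $\{1,\ldots,d\}$, the function $f$ first increases and then does not increase, so it is at least $\min\{f(1),f(d)\}>0$. It follows that $g=0$.

*Step 5: conclusion.* The space $L$ contains the $rN$ vectors $\phi_\alpha(o_\alpha)$, which are independent by Lemma 3. With $g=0$, (S.1) gives

$$\dim W=\dim L+rNd\ge rN(d+1).$$

Hence $o$ is regular. ∎

### S5. Proof of Theorem 4(a) under (4.3)

We adapt the stationarity lemma of Blomenhofer and Casarotti (2023), which they trace to Ådlandsvik and Nenashev. Their lemma needs an irreducible representation. Ours is reducible, and Step 2 takes the place of that hypothesis.

Let all $k_i=k$, and identify the categories with $\mathbb Z/k\mathbb Z$. Condition (4.3) implies $D<\Lambda<2^d$, so $s<d$. For $b\in\mathbb C^d$ and $A\subseteq[d]$, write $b^A=\prod_{i\in A}b_i$ and

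$$\psi_{m,A}(b)=\sum_{S\supseteq A}b^{S\setminus A}e_{m,S}.$$

This is the tensor product with factor $e_*$ for $i\in A$ and $e_{m_i}+b_ie_*$ for $i\notin A$. For fixed $m$ and $b$, these vectors are triangular in the $e_{m,S}$ and hence independent. Define

$$O_m(b)=\operatorname{span}\{\psi_{m,A}(b):|A|\le s\},\qquad F_{m,i}(b)=\operatorname{span}\{\psi_{m,A}(b):|A\setminus\{i\}|\le s\}.$$

Then $O_m(b)\subseteq F_{m,i}(b)$, $\dim O_m(b)=D$ and $\dim F_{m,i}(b)\le2D$.

Let $\nu=(\nu_c)_{c\in\mathbb Z/k\mathbb Z}$ be positive integers. A *$\nu$-configuration* $\omega$ assigns $\nu_c$ points of $\mathbb C^d$ to each type whose entries sum to $c$. Let $W_\nu(\omega)$ be the sum of the corresponding spaces $O_m(b)$.

Fix a type $m^\circ$ and an index $i$. Let $\delta(\nu)$ be the dimension of $F_{m^\circ,i}(b)\cap W_\nu(\omega)$ for general $(b,\omega)$. It is nondecreasing in $\nu$. We claim that

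$$\delta(r,\ldots,r)=0. \tag{S.5}$$

*Step 1: a vector common to all general configurations.* Suppose that (S.5) fails. Increase the entries of $\nu$ one unit at a time, for as long as some such increase raises $\delta$. After fewer than $2D$ steps we reach a $\nu$ at which $\delta(\nu)>0$ and no unit increase changes $\delta$.

Take two $\nu$-configurations that are jointly general with $b$. Pass from one to the other by replacing one point at a time. Two consecutive configurations both lie in a general configuration with one entry of $\nu$ increased. All three have intersections with $F_{m^\circ,i}(b)$ of the same dimension, so these intersections coincide.

Thus, for general $b$, some nonzero $v\in F_{m^\circ,i}(b)$ lies in the subspace

$$H=\{v\in V:\ v\in W_\nu(\omega)\text{ for general }\omega\}.$$

Applying the definition to a basis of $H$ shows that $H\subseteq W_\nu(\omega)$ for general $\omega$.

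*Step 2: the space $H$ is large.* The following linear maps carry the family $\{W_\nu(\omega)\}$ to itself through automorphisms of the configuration space, so they preserve $H$:

1. in any one factor, $e_c\mapsto\lambda_ce_c+\kappa_ce_*$ and $e_*\mapsto e_*$, with all $\lambda_c\ne0$;
2. permutations of the mediators;
3. translations of the category labels by a vector whose entries sum to zero.

The diagonal maps of the first kind act on distinct cells by distinct characters. So $H$ is spanned by cells. The other maps of the first kind show that starring an entry of a cell in $H$ gives another cell in $H$.

Write $v=\sum_Ac_A\psi_{m^\circ,A}(b)$ and choose $A$ minimal with $c_A\ne0$. The coordinate of $v$ at $e_{m^\circ,A}$ is $c_A$, and $|A|\le s+1$. So $H$ contains a cell with at most $s+1$ stars, and hence one with exactly $s+1$.

Maps of the second and third kinds act transitively on the cells with any given positive number of stars, since a starred position absorbs the sum constraint. Therefore $H$ contains every cell with more than $s$ stars.

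Modulo these cells, $O_m(b)$ spans all the $e_{m,S}$ with $|S|\le s$, by triangularity. It follows that $W_\nu(\omega)=V$ for general $\omega$. But each residue class contains $N/k$ types, so by (4.3),

$$\dim W_\nu(\omega)\le\frac{DN}{k}\sum_c\nu_c<DN\Big(r+\frac{2D}k\Big)\le N\Lambda=\dim V.$$

This contradiction proves (S.5).

*Step 3: a regular point.* Choose general points $b_\alpha\in(\mathbb C^*)^d$, with $r$ of each type. Write $O_\alpha$, $F_{\alpha,i}$ and $\psi_{\alpha,A}$ for the objects above at $b_\alpha$. By (S.5),

$$F_{\alpha,i}\cap\sum_{\beta\ne\alpha}O_\beta=0\quad\text{for all }\alpha\text{ and }i. \tag{S.6}$$

Set $o_{\alpha,\{i\}}=b_{\alpha,i}$, and set $o_{\alpha,A}=1$ for $|A|\ge2$. Second derivatives modulo $W$ do not depend on the choice of local coordinates, so we may use $\partial_A=\partial/\partial\log o_A$. At the chosen point,

$$\partial_A\phi_\alpha=b_\alpha^A\psi_{\alpha,A},\qquad\partial_A\partial_{A'}\phi_\alpha=b_\alpha^{A\cup A'}\psi_{\alpha,A\cup A'}.$$

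Thus $\mathcal T_\alpha=O_\alpha$. By (S.6), the sum $W$ of these spaces is direct, and $F_{\alpha,i}\cap W=O_\alpha$.

Let $v=(v_A)$ be a nonzero direction. Choose $A$ of largest size with $v_A\ne0$. Choose $A'$ disjoint from $A$ with $|A|+|A'|=s+1$, and take $i\in A'$. Then $\partial_v\partial_{A'}\phi_\alpha$ lies in $F_{\alpha,i}$. Its coefficient on $\psi_{\alpha,A\cup A'}$ is $v_Ab_\alpha^{A\cup A'}\ne0$, so it is not in $O_\alpha$ and hence not in $W$. Therefore $K_\alpha=0$, and the point is regular. ∎

### S6. Proofs of Theorems 4(b) and 1(b)

Suppose that $rD>\Lambda$, so that $\dim\Omega>\dim V$. For general real $o$, the map $\Phi$ has locally constant rank and a nonzero kernel. Its real fibre is then a manifold of positive dimension. Nearby points of the fibre are positive and have the same total mass, so they are stratum laws. This proves Theorem 4(b).

For Theorem 1(b), let $r=s=1$. Since $\Lambda$ is not an integer, the failure of (1.1) means that $\Lambda<d+1$. We must show that $p_m=P(M=m\mid Z=z)$ varies along the fibre.

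A vector in $\ker d\Phi$ is a tuple $(t_m)$ with $t_m\in\mathcal T_m(o_m)$ and $\sum_mt_m=0$. If $t_m=\sum_St_{m,S}e_{m,S}$, the corresponding derivative of $p_m$ is $\dot p_m=\sum_St_{m,S}$. The ranks of $d\Phi$ and $d(\Phi,p)$ depend only on $o$, and both are constant on a dense open set.

Suppose that these two ranks are equal. Then $\dot p=0$ on the kernel for every general $o$. Fix such an $o$ and a nonzero tuple $(t_m)$ in the kernel. For $\sigma\in\mathbb C^d$ close to $\mathbf 1$, the linear map $e_{m,S}\mapsto\sigma^Se_{m,S}$ sends this tuple to a kernel vector at the general point with odds $\sigma_io_{m,i}$. Hence

$$\sum_S\sigma^St_{m,S}=0\quad\text{for all }m\text{ and all }\sigma\text{ close to }\mathbf 1.$$

This forces every $t_m$ to vanish, a contradiction.

So for general real $o$, some real kernel vector has $\dot p\ne0$. By the constant rank theorem, it is tangent to a curve of stratum laws with a constant table. ∎

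### S7. Proof of Theorem 2

Parametrize the model by $P(T,X)$, $P(M\mid T,X)$, $P(Y\mid M,T,X)$ and the odds. Under Assumption 3, $P(M\mid T,X)$ is a product. In either case the positive parameters form a connected real analytic manifold. Each of them arises from a structural model with independent errors that satisfies the causal assumptions.

*Identification.* Fix $z=(y,t,x)$. Every positive distribution $p$ occurs as $P(M=\cdot\mid Z=z)$, even under Assumption 3: take $P(y\mid m,t,x)=\epsilon p_m/P(m\mid t,x)$ with $\epsilon$ small. So, for $d\ge d_k$, $\Delta(\tau_z)$ is a nonzero analytic function of the parameters. There are finitely many strata, so (4.1) holds at almost every law. Theorem 1(a) and the formulas of Section 3 give the positive statements.

*Nonidentification in (a).* Fix a control stratum $z=(y,0,x)$. Move its law along the curve from S6, keeping the other strata and the law of $Z$ fixed. The observed-data distribution does not change, and neither does $E\{Y(t,M(t))\}$ for $t=0,1$. By (3.1), the derivative of $E\{Y(1,M(0))\}$ is

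$$P(X=x)\,P(Y=y\mid T=0,X=x)\sum_m\mu(1,m,x)\,\dot p_m. \tag{S.7}$$

The nonzero vector $\dot p$ is chosen from the parameters of the control arm alone. So (S.7) is nonzero for almost every outcome distribution in the treated arm. Both effects then vary along the curve.

*Nonidentification in (b).* The case $d=1$ is covered by (a). Let $d\in\{2,3\}$, with categories 0 and 1. We first show that the map from $\ker d\Phi$ to $\dot p$ is injective for general odds.

The table equals $\sum_mp_m\bar\phi_m(\pi_m)$, with $\bar\phi_m$ as in (S.2). Injectivity therefore means that the $d2^d$ vectors $\partial\bar\phi_m/\partial\pi_i$ are independent, and one example suffices. Choose $\pi_m\in\{0,1\}^d$ so that $\bar\phi_m$ is a single cell $c(m)$. The derivatives are then, up to sign, the differences between $c(m)$ and the $d$ cells obtained by switching one entry between $m_i$ and $*$. They are independent if these pairs form a forest.

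Take $c(m)=m$ when $m$ has an even number of ones. For the other types, use

$$d=2:\quad 01\mapsto0{*},\quad10\mapsto1{*};$$

$$d=3:\quad100\mapsto{*}00,\quad010\mapsto{*}10,\quad001\mapsto0{*}1,\quad111\mapsto1{*}1.$$

The even types give disjoint trees, and each tree contains exactly one of the displayed cells. The edges from the odd types add leaves and join these trees in pairs. The joining cell is ${*}{*}$ when $d=2$, and the joining cells are ${*}{*}0$ and ${*}{*}1$ when $d=3$. The graph is thus a forest.

It follows that the attainable $\dot p$ form a space of dimension at least $(d+1)2^d-3^d$. This is 3 for $d=2$ and 5 for $d=3$. The space lies among the vectors that sum to zero, which have dimension 3 and 7 respectively. So it meets the $d$-dimensional tangent space of the product distributions at $P(M=\cdot\mid T=0,X=x)$ in a nonzero vector.

This gives a direction that is tangent to the parallel model, lies in the kernel of the observed-data map, and has $\dot p\ne0$. On the parallel model for the control arm, the observed-data map is analytic and so has locally constant rank almost everywhere. There the direction is tangent to a curve of observationally equivalent laws within the parallel model. Formula (S.7) now applies as before. ∎

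### S8. Proof of Theorem 3

Let $\Phi^B$, $\phi^B$ and $\Delta^B$ denote the objects of S1 and Lemma 2 for the mediators in $B$, with $r=s=1$. The polynomial $\Delta^B$ exists by S4 and the counting condition.

Fix $z$. Write $o_B(m)=(o_i(m,z))_{i\in B}$ for the perturbed odds, and put

$$q_m=P(M=m\mid Z=z)\prod_{i=1}^d\{1+o_i(m,z)\}^{-1}.$$

The map $\eta\mapsto(q_m,o_B(m))_{m\in\mathscr M}$ is a diffeomorphism onto an open set. Indeed, the $\eta_{i,m}$ with $i\in B$ determine $o_B(m)$, and $q_m$ then has a strictly negative derivative in $\eta_{j_0,m}$.

Fix a value of the mediators outside $B$. The cells in which that value is fully observed form the subtable

$$\sum_{m_B}q_m\,\phi^B_{m_B}\{o_B(m)\},$$

which lies in the image of $\Phi^B$. For almost every $\eta$, $\Delta^B$ is nonzero at each of these finitely many subtables. By Lemma 2, every competing stratum law has the same $q_m$ and $o_B(m)$ for all $m$.

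Next fix $j\notin B$ and a value of the mediators outside $B\cup\{j\}$. The cells in which that value is observed and $M_j$ is missing form the subtable

$$\sum_{m_B}\sum_{m_j}q_m\,o_j(m,z)\,\phi^B_{m_B}\{o_B(m)\}.$$

This sum has $k_j$ vectors of each type $m_B$. By the category condition and Lemma 3, they are independent for almost every $\eta$. So the subtable determines $o_j(m,z)$, and the whole stratum law is identified.

For each $z$, the exceptional $\eta$ form a null set, defined by conditions that are jointly measurable in $(z,\eta)$. The law of $Z$ does not depend on $\eta$. By Fubini's theorem, for almost every $\eta$ the stratum law is identified for almost every $z$. ∎
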